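# A Short Proof of ℓ∞ Vector Contraction for Multi-Label Learning, and the Limits of Label-Independent Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang & Zhang (2024) state generalization bounds of order $\widetilde O(1/\sqrt n)$ for bounded multi-label classes with $c$ labels, and derive them from two vector-contraction inequalities. We show that these bounds are false as stated, so they admit no proof at full strength. The $\ell_2$ contraction inequality is also false. The valid core is the $\ell_\infty$ contraction inequality, whose published proof invokes an entropy theorem of Rudelson and Vershynin. We give a short, self-contained proof of it, with explicit constants and no loss in the logarithms. One generating function of Rademacher averages replaces fat-shattering, separating trees and cell counting. The published $\ell_\infty$ generalization bound follows once the complexity estimate used in its derivation is made a hypothesis.

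## 1. Introduction

A multi-label predictor assigns $c$ scores to each instance, and $c$ may exceed the sample size $n$. It therefore matters how the generalization gap grows with $c$. The usual tool is a vector-contraction inequality, which bounds the complexity of the loss class by that of the scores.

Zhang & Zhang (2024), cited below as ZZ, claim in their main results (Theorems 3.7 and 3.17) that the growth is only logarithmic for every bounded class and every bounded Lipschitz loss. Their argument has two parts. A contraction inequality reduces the problem to a scalar class, and the complexity of that class is then estimated from boundedness alone. The second part is incorrect, and the theorems fail with it. We therefore prove a corrected statement and show that a correction is necessary.

Our contributions are the following:

- We refute ZZ Theorems 3.7 and 3.17 with one example based on the ranking loss. It shows that the order $\sqrt{c/n}$ is unavoidable for decoupled classes. A second example refutes their $\ell_2$ contraction inequality.
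- We prove the $\ell_\infty$ contraction inequality for arbitrary classes. The only outside inputs are Khintchine's inequality and Massart's finite-class lemma.
- We recover ZZ Theorem 3.17, with its printed logarithms, for the classes that satisfy the complexity estimate used in its proof.

Section 2 fixes notation and Section 3 states the results. Section 4 compares the proof with earlier ones and identifies the borrowed ideas. Sections 5 and 6 discuss sharpness and conclude. The appendix contains complete proofs.

## 2. Preliminaries

### 2.1. Multi-Label Learning

Let $D=((x_i,y_i))_{i\le n}$ be an i.i.d. sample from a distribution on $\mathcal X\times\{\pm1\}^c$. Let $\mathcal F$ be a nonempty class of maps $f:\mathcal X\to\mathbb R^c$. ZZ consider classes with $f_j(x)=\langle w_j,\phi(x)\rangle$, under general constraints on $w$ and $\phi$. Our counterexamples have this form, and our upper bounds do not need it.

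The loss $L(v,y)$ takes values in $[0,M]$. Write $R(f)$ and $\widehat R_D(f)$ for the expected and empirical risks. For $\delta\in(0,1)$, put

$$\Gamma_D=\sup_{f\in\mathcal F}\big(R(f)-\widehat R_D(f)\big),\qquad \tau=3M\sqrt{\frac{\log(2/\delta)}{2n}},\qquad N=nc.$$

Logarithms are natural unless marked, and $\log_+t=\log\max\{1,t\}$. Suprema are assumed measurable.

### 2.2. Related Evaluation Metrics

The loss is *$\mu$-Lipschitz in $\ell_p$*, with $\mu>0$, if $|L(v,y)-L(v',y)|\le\mu\|v-v'\|_p$ for all $v,v',y$. Let $Y^+$ and $Y^-$ be the relevant and irrelevant labels of $y$. The surrogate **ranking loss** is

$$L_R(v,y)=\frac1{|Y^+||Y^-|}\sum_{p\in Y^+}\sum_{q\in Y^-}\ell(v_p-v_q).$$

If $\ell$ is 1-Lipschitz, then $L_R$ is 2-Lipschitz in $\ell_\infty$, and hence in $\ell_2$.

### 2.3. Related Complexity Measures

Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

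**Definition 2.1.** The empirical Rademacher complexity of the loss class is

$$\hat{\mathfrak R}_D=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_iL(f(x_i),y_i).$$

The worst-case Rademacher complexity of the projection class $\{(j,x)\mapsto f_j(x):f\in\mathcal F\}$ is

$$\widetilde{\mathfrak R}_N=\sup_{(j_t,x_t)_{t\le N}}\frac1N\,\mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^N\sigma_tf_{j_t}(x_t).$$

As in ZZ Definition 2.1, the outer supremum runs over all sequences in $[c]\times\mathcal X$, with repetitions allowed.

We use three standard facts.

- **Khintchine's inequality** (Szarek, 1976): $\mathbb E|\sigma_1+\dots+\sigma_q|\ge\sqrt{q/2}$.
- **Massart's lemma** (Mohri et al., 2018, Chapter 3): for finite $W\subset\mathbb R^n$, $\mathbb E\max_{w\in W}\langle\sigma,w\rangle\le\max_{w\in W}\|w\|_2\sqrt{2\log|W|}$.
- **The Rademacher bound** (ibid.): $\Gamma_D\le2\hat{\mathfrak R}_D+\tau$ with probability at least $1-\delta$.

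## 3. Generalization Bounds Based on the Rademacher Complexity

We first record the claims of ZZ, which assume $|f_j(x)|\le B$. Set

$$T_2=1+\log^{1/2}(N)\log\frac{M\sqrt n}{\mu B},\qquad Q=\frac{M\sqrt n}{\sqrt E\mu B},\qquad T_\infty=1+\log^{\frac{1+\eta}2}\Big(\frac{8\sqrt N}{5B}\Big)\log Q.$$

Here $\eta,a\in(0,1)$, and $E$ is a constant independent of $n$ and $c$.

| Loss | Contraction inequality | Bound with probability $1-\delta$ |
|---|---|---|
| $\mu$-Lipschitz in $\ell_2$ | ZZ Lemma 3.6: $\hat{\mathfrak R}_D\le48\mu\sqrt c\,\widetilde{\mathfrak R}_NT_2$ | ZZ Theorem 3.7: $\Gamma_D\le\frac{96\mu B}{\sqrt n}T_2+\tau$ |
| $\mu$-Lipschitz in $\ell_\infty$ | ZZ Lemma 3.16: $\hat{\mathfrak R}_D\le\frac{96\sqrt E}{a}\mu\sqrt c\,\widetilde{\mathfrak R}_NT_\infty$ | ZZ Theorem 3.17: $\Gamma_D\le\frac{192\sqrt E\mu B}{a\sqrt n}T_\infty+\tau$ |

Each theorem is deduced from the corresponding lemma through their inequality (11):

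$$\widetilde{\mathfrak R}_N\le B/\sqrt N.\tag{$\star$}$$

### 3.1. A Lower Bound in the Decoupling Case

**Proposition 3.1.** *Let $\mathcal F$ consist of the constant maps with values in $[-\frac12,\frac12]^c$. Let $L$ be the ranking loss with $\ell(t)=\min\{2,(1-t)_+\}$, which equals the hinge ranking loss on $\mathcal F$. Let each example have exactly one relevant label, chosen uniformly. Then*

$$\mathbb E\,\Gamma_D\ge\tfrac16\sqrt{c/n}\qquad\text{for }2\le c\le2n.$$

*If $c=2n$, then $\Gamma_D>1/2$ for every sample.*

*Proof Sketch.* The expected risk is constant on $\mathcal F$. Raising the scores of overrepresented labels and lowering the others decreases the empirical risk. □

**Remark 3.2.** Here $B=1/2$ and $M=\mu=2$, in both norms. For $c=2n$, ZZ Theorems 3.7 and 3.17 would give $\Gamma_D=O(\log^2n/\sqrt n)$, so both are false. The error lies in the derivation of $(\star)$, which moves a supremum outside an expectation. In this example, using each label $n$ times gives $\widetilde{\mathfrak R}_N\ge1/\sqrt{8n}$.

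### 3.2. Generalization Bounds for ℓ₂ Lipschitz Loss

In the $\ell_2$ case, even assuming $(\star)$ does not help.

**Proposition 3.3.** *For every $n$ and $c=2n$, there are a class satisfying $(\star)$ with $B=1$, a loss with $M=1/2$ that is 1-Lipschitz in $\ell_2$, and a distribution such that $\Gamma_D\ge1/4$ for every sample. Moreover, $\hat{\mathfrak R}_D\ge1/4$ for some sample.*

*Proof Sketch.* The Euclidean unit ball contains $2^c$ well-separated points, so one score vector can encode the set of observed labels. □

**Remark 3.4.** This refutes ZZ Lemma 3.6 as well. The correct statement is the inequality of Maurer (2016), which gives $\hat{\mathfrak R}_D\le\sqrt2\,\mu c\,\widetilde{\mathfrak R}_N$. The example attains it within a factor of 8.

### 3.3. Generalization Bounds for ℓ∞ Lipschitz Loss

Put

$$K=\lceil\log_2\log_2(10N)\rceil,\qquad\kappa=21K\sqrt{\log(10N)}.$$

For nonempty $U\subset\mathbb R^N$ and a word $z\in[N]^k$, define

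$$r_z(U)=\mathbb E\sup_{g\in U}\sum_{t=1}^k\sigma_tg_{z_t}\ \ge0.$$

The empty word has $r_z=0$. A set is *$\varepsilon$-separated* if its distinct points are at $\ell_\infty$ distance greater than $\varepsilon$.

**Lemma 3.5 (Packing).** *Let $\rho>0$, and let $G\subset\mathbb R^N$ satisfy $r_z(G)\le N\rho$ for all $z\in[N]^N$. If $\varepsilon\ge17K\rho$, then every finite nonempty $\varepsilon$-separated set $H\subset G$ satisfies*

$$\log|H|\le\kappa^2N\rho^2/\varepsilon^2.$$

*Proof Sketch.* Let $Z(U)$ be a sum of exponentials of the averages $r_z(U)$ over all words. This sum is almost superadditive across a gap in one coordinate. A subset of $H$ maximizing $|U|/Z(U)^2$ is therefore concentrated in every coordinate, and separation forces it to be a single point. Hence $|H|\le Z(H)^2$, and $Z(H)$ is bounded by a geometric series. □

**Theorem 3.6 (Contraction and generalization).** *Let $L$ be $\mu$-Lipschitz in $\ell_\infty$, and let $\rho>0$ satisfy $\widetilde{\mathfrak R}_N\le\rho$. Put $h=\kappa\mu\sqrt c\,\rho$. For every sample,*

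$$\hat{\mathfrak R}_D\le2h\Big(1+4\log_+\min\{\sqrt n,\,M/h\}\Big).$$

*Consequently, with probability at least $1-\delta$,*

$$\Gamma_D\le4h\Big(1+4\log_+\min\{\sqrt n,\,M/h\}\Big)+\tau.$$

*Proof Sketch.* Separated loss vectors come from separated score vectors. By Lemma 3.5, each level of a dyadic chaining contributes at most $5h$. □

The printed forms follow from this theorem.

**Corollary 3.7.** *For each $\eta\in(0,1)$ there is $E=E(\eta)\ge1$ with the following property. In the setting of Theorem 3.6, suppose that $B^4\le N$ and that either*

1. *$Q\ge e\,n^{1/4}$, or*
2. *$Q\ge1$ and $\rho\ge B/\sqrt{2N}$.*

*Then $\hat{\mathfrak R}_D\le96\sqrt E\,\mu\sqrt c\,\rho\,T_\infty$.*

**Remark 3.8.** Letting $\rho$ decrease to $\widetilde{\mathfrak R}_N$ gives ZZ Lemma 3.16 for every $a\in(0,1)$. Under $(\star)$, the choice $\rho=B/\sqrt N$ gives ZZ Theorem 3.17.

The side conditions concern only the printed logarithms, which can otherwise be negative. For fixed $M,\mu,B$, both $B^4\le N$ and condition 1 hold for all large $n$, uniformly in $c$ and $\mathcal F$. The lower bound in condition 2 is the normalization that ZZ impose in their inequality (10). Theorem 3.6 needs none of these conditions.

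**Corollary 3.9.** *Let $f_j(x)=\langle w_j,\phi(x)\rangle$ with $\|\phi(x)\|_2\le A$.*

1. *If $\sum_j\|w_j\|_2^2\le\Lambda^2$, then $(\star)$ holds with $B=\Lambda A$, and Theorem 3.6 applies with $h=\kappa\mu\Lambda A/\sqrt n$.*
2. *If $\max_j\|w_j\|_2\le\Lambda$, then Theorem 3.6 applies with $h=\kappa\mu\Lambda A\sqrt{c/n}$.*

By Proposition 3.1, the second rate is optimal up to logarithms.

## 4. Comparison with Related Work

Up to logarithms, the two rates in Corollary 3.9 are known from Lei et al. (2019) and Foster & Rakhlin (2019), respectively. The latter paper and ZZ follow the route of Srebro et al. (2010). They pass from Rademacher complexity to covering numbers, then to fat-shattering dimension, and then back to Rademacher complexity.

The hard step on that route is Theorem 4.4 of Rudelson & Vershynin (2006). Its proof builds a separating tree and compares the leaves with integer cells in the coordinate convex hulls of projections. It then passes from a "tower" body to the cube and bounds the number of cells by the dimension.

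Other entropy bounds do not give the same strength. The bound of Alon et al. (1997) has a factor $\log^2N$, which yields $\log N$ in place of $\log^{(1+\eta)/2}N$. Aiyer et al. (2026) obtain entropy $O(\log N)$, but their statement lets the constant depend on the scale and the dimension, and chaining needs that dependence explicitly.

Our proof is closest to that of Rudelson and Vershynin, and it borrows the following ideas:

- The tail-squaring in Step 4 of Appendix B.1 is the mechanism of their Separation Lemma (Lemma 3.3), which develops Mendelson & Vershynin (2003).
- Combining two subclasses across a coordinate gap goes back to Pajor's proof of the Sauer–Shelah lemma (Pajor, 1985) and to Alon et al. (1997).
- Repeating points to compare sample sizes comes from Srebro et al. (2010).
- The chaining is the classical argument of Dudley (1967).

The ingredient that is new, to our knowledge, is the generating function $Z$. Its near-superadditivity follows from the identity $u+v=\max\{u,v\}+\min\{u,v\}$, and its size is controlled directly by Rademacher complexity. Combined with one extremal choice, it removes the dimension, the integer grid, the tree and the counting. The claimed gain is simplicity: a $\log\log N$ loss in scale, like our factor $K$, already appears in the tower theorem of Rudelson and Vershynin.

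## 5. Discussion

The factor $\sqrt{\log N}$ in $\kappa$ is necessary. Index $c=2^n$ labels by the subsets $S\subset[n]$, and let $\mathcal F$ consist of the constant basis vectors $e_S$. Make label $S$ relevant to example $i$ exactly when $i\in S$. Let the loss be the largest relevant score, clipped to $[0,1]$. Then $\hat{\mathfrak R}_D=1/2$, while $\sqrt c\,\widetilde{\mathfrak R}_N\le1/\sqrt{\log_2c}$ by Corollary 3.9. We do not determine whether $K$ or the chaining logarithm can be removed.

The supremum defining $\widetilde{\mathfrak R}_N$ must run over all sequences. The appendix of ZZ evaluates it only on grids $[c]\times D$, and under that reading the contraction inequality fails. Appending identically zero outputs that the loss ignores leaves $\hat{\mathfrak R}_D$ unchanged, while the grid quantity decays like $1/c$.

## 6. Conclusion

Boundedness and Lipschitz continuity do not give label-independent generalization. For $\ell_\infty$ Lipschitz losses, the additional condition $(\star)$ does, up to logarithms. The contraction inequality behind this fact follows from one short packing lemma and ordinary chaining.

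## References

Aiyer, S., Mansour, Y., Moran, S., Shao, H., and Waknine, T. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

Alon, N., Ben-David, S., Cesa-Bianchi, N., and Haussler, D. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631, 1997.

Dudley, R. M. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1:290–330, 1967.

Foster, D. J. and Rakhlin, A. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

Lei, Y., Dogan, Ü., Zhou, D.-X., and Kloft, M. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65(5):2995–3021, 2019.

Maurer, A. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, pp. 3–17, 2016.

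Mendelson, S. and Vershynin, R. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152:37–55, 2003.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*. MIT Press, 2nd edition, 2018.

Pajor, A. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

Rudelson, M. and Vershynin, R. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 164:603–648, 2006.

Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems 23*, 2010.

Szarek, S. J. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.

Zhang, Y.-F. and Zhang, M.-L. Generalization analysis for multi-label learning. In *International Conference on Machine Learning*, PMLR 235:60220–60243, 2024.

## A. Appendix Outline

Appendix B proves the upper bounds. The whole proof of the contraction inequality is in B.1 and B.2. Appendix C verifies the counterexamples.

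## B. Generalization Bounds for ℓ∞ Lipschitz Loss

### B.1. Proof of Lemma 3.5

**Step 1: Words of any length.** We claim that

$$r_z(G)\le\rho\sqrt{2k(N+k)}\qquad\text{for all }z\in[N]^k.\tag{1}$$

For $k\ge1$, repeat each letter $q=\lceil N/k\rceil$ times. The resulting word $z'$ has length $kq\in[N,N+k]$. A sum over its positions equals $kq/N$ times the average of the sums over its $N$-element sets of positions. Hence $r_{z'}(G)\le kq\rho$.

The sum of the $q$ signs attached to one letter is distributed as a uniform sign times an independent magnitude. Jensen's inequality in these magnitudes and Khintchine's inequality give $r_{z'}(G)\ge\sqrt{q/2}\,r_z(G)$. Thus $r_z(G)\le\rho\sqrt{2k\cdot kq}$, which proves (1).

**Step 2: The generating function.** Put $b=10N$ and $\gamma=\varepsilon/(12K)$, so that $\gamma\ge\sqrt2\rho$. For nonempty $U\subset H$, define

$$Z(U)=\sum_z\omega_z(U),\qquad\omega_z(U)=b^{\,r_z(U)/\gamma-2|z|},$$

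where the sum runs over all finite words in $[N]$ and $|z|$ is the length. For $|z|=k$, (1) and the AM–GM inequality give

$$\frac{r_z(U)}\gamma\le\frac k2+\frac{(N+k)\rho^2}{\gamma^2}\le k+\frac{N\rho^2}{\gamma^2}.$$

There are $N^k$ words of length $k$, and the empty word contributes 1. Therefore

$$1\le Z(U)\le b^{N\rho^2/\gamma^2}\sum_{k\ge0}(N/b)^k=\tfrac{10}9\,b^{N\rho^2/\gamma^2}.\tag{2}$$

**Step 3: Splitting across a gap.** Let $U_-,U_+\subset U$ be nonempty. Suppose that, for some coordinate $i$ and some $s\in\mathbb R$, we have $g_i\le s$ on $U_-$ and $g_i\ge s+6\gamma$ on $U_+$.

Append the letter $i$ to a word $z$. Restrict the supremum to $U_+$ when the last sign is positive, and to $U_-$ when it is negative. This gives

$$r_{zi}(U)\ge\tfrac12\big(r_z(U_+)+s+6\gamma\big)+\tfrac12\big(r_z(U_-)-s\big)\ge\min_\pm r_z(U_\pm)+3\gamma.$$

So the smaller of the two numbers $\omega_z(U_\pm)$ is at most $\omega_{zi}(U)/b$. The larger is at most $\omega_z(U)$, by inclusion. Summing over $z$ yields

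$$Z(U_-)+Z(U_+)\le(1+1/b)\,Z(U).\tag{3}$$

**Step 4: An extremal subset is a single point.** Choose a nonempty $U\subset H$ maximizing $|U|/Z(U)^2$. Every nonempty $U'\subset U$ then satisfies

$$\sqrt{|U'|/|U|}\le Z(U')/Z(U).\tag{4}$$

Fix a coordinate $i$ and a median $m_i$ of $g_i$ over $U$. Let $t_k$ be the fraction of $U$ with $g_i>m_i+6\gamma k$. The sequence $(t_k)$ is nonincreasing, and $t_0\le1/2$.

Apply (3) and (4) to the subsets $\{g_i\le m_i+6\gamma k\}$ and $\{g_i>m_i+6\gamma(k+1)\}$ of $U$. We obtain

$$\sqrt{1-t_k}+\sqrt{t_{k+1}}\le1+1/b,$$

which also holds when the second subset is empty. Since $1-\sqrt{1-t}\le0.6\,t$ on $[0,\frac12]$,

$$\sqrt{t_{k+1}}\le0.6\,t_k+\frac1{10N}\le t_k\qquad\text{whenever }t_k\ge\frac1{4N}.$$

If $t_K\ge1/(4N)$, iteration would give $t_K\le2^{-2^K}\le1/(10N)$, a contradiction. Hence $t_K<1/(4N)$. The same argument applies to the lower tail.

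By a union bound over the $2N$ tails, more than half of $U$ lies in the cube $\{g:\|g-m\|_\infty\le6K\gamma\}$. This cube has diameter $\varepsilon$, so it contains at most one point of $H$. Therefore $|U|=1$.

Maximality and (2) now give $|H|\le Z(H)^2/Z(U)^2\le Z(H)^2$, and so

$$\log|H|\le\log\tfrac{100}{81}+288K^2\log(10N)\,N\rho^2/\varepsilon^2.$$

The lemma is trivial if $|H|=1$. Otherwise $\log\frac{100}{81}\le\frac13\log|H|$, and the lemma follows from $\frac32\cdot288\le21^2$. ∎

### B.2. Proof of Theorem 3.6

Let $G=\{(f_j(x_i))_{j,i}:f\in\mathcal F\}\subset\mathbb R^N$. It satisfies the hypothesis of Lemma 3.5. Let $V\subset\mathbb R^n$ be the set of loss vectors $(L(f(x_i),y_i))_i$, and let $\Delta$ be its $\ell_\infty$ diameter.

For a one-letter word, $r_z(G)$ is half the range of that coordinate. By (1), each coordinate has range at most $4\rho\sqrt N$. Hence

$$\Delta\le\min\{M,\,4\mu\rho\sqrt N\}\le\min\{M,\,h\sqrt n\}.\tag{5}$$

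Every $\varepsilon$-separated subset of $V$ lifts to an $(\varepsilon/\mu)$-separated subset of $G$. For $\varepsilon\ge h$ we have $\varepsilon/\mu\ge17K\rho$, so Lemma 3.5 bounds its size by $\exp(nh^2/\varepsilon^2)$.

Put $\varepsilon_l=2^{-l}\Delta$ and $J=\lfloor\log_2\max\{1,\Delta/h\}\rfloor$. Then $\varepsilon_J<2h$, and $\varepsilon_l\ge h$ for $1\le l\le J$. Let $V_0$ consist of one point of $V$. For $1\le l\le J$, let $V_l$ be a maximal $\varepsilon_l$-separated subset of $V$. Each $v\in V$ is within $\varepsilon_l$ of some $\pi_lv\in V_l$, and

$$v=\pi_0v+\sum_{l=1}^J(\pi_lv-\pi_{l-1}v)+(v-\pi_Jv).$$

The first term is constant and contributes 0 to $\hat{\mathfrak R}_D$. The last contributes at most $2h$. The $l$-th increment has Euclidean norm at most $3\varepsilon_l\sqrt n$, and it takes at most

$$|V_l||V_{l-1}|\le\exp\big(5nh^2/(4\varepsilon_l^2)\big)$$

values. By Massart's lemma, it contributes at most $3\sqrt{5/2}\,h\le5h$. Thus

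$$\hat{\mathfrak R}_D\le2h+5hJ\le2h\big(1+4\log_+(\Delta/h)\big).$$

Inequality (5) gives the first assertion, and the Rademacher bound gives the second. ∎

### B.3. Proof of Corollary 3.7

Since $K$ grows like $\log\log N$ and $B^4\le N$, there is a constant $C_\eta$ such that

$$\kappa\le C_\eta\log^{\frac{1+\eta}2}\big(\tfrac85N^{1/4}\big)\le C_\eta\log^{\frac{1+\eta}2}\Big(\frac{8\sqrt N}{5B}\Big).$$

Choose $E\ge1$ with $2C_\eta(8+2\log E)\le96\sqrt E$. By Theorem 3.6, the conclusion holds whenever

$$1+4\log_+\min\{\sqrt n,M/h\}\le(8+2\log E)\log Q.\tag{6}$$

Under condition 1, the left side is at most $1+2\log n\le8\log Q$, so (6) holds.

Under condition 2,

$$M=Q\sqrt E\,\mu B/\sqrt n\le\sqrt2\,Q\sqrt E\,\mu\sqrt c\,\rho.$$

If $Q\le e$, the conclusion follows directly from $\hat{\mathfrak R}_D\le M$ and $T_\infty\ge1$. If $Q>e$, then $M/h\le Q\sqrt E$. The left side of (6) is then at most $1+4\log Q+2\log E$, so (6) holds. ∎

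### B.4. Proof of Corollary 3.9

Fix $(j_t,x_t)_{t\le N}$ and put $u_j=\sum_{t:j_t=j}\sigma_t\phi(x_t)$. Then

$$\sum_t\sigma_tf_{j_t}(x_t)=\sum_j\langle w_j,u_j\rangle,\qquad\mathbb E\sum_j\|u_j\|_2^2\le NA^2.$$

In case 1, the Cauchy–Schwarz and Jensen inequalities give $\widetilde{\mathfrak R}_N\le\Lambda A/\sqrt N$. Case 2 follows from case 1 with $\Lambda\sqrt c$ in place of $\Lambda$. ∎

## C. Lower Bounds

Both examples use $\mathcal X=\{1\}$ and $\phi(1)=1$, so that $f(x)=w\in\mathbb R^c$. Each example has one relevant label $p$, uniform on $[c]$, and we write $L(w,p)$ for its loss.

### C.1. Proof of Proposition 3.1

On $[-\frac12,\frac12]^c$ we have

$$L(w,p)=1-w_p+\frac1{c-1}\sum_{q\ne p}w_q,$$

so $R(w)=1$. Let $n_j$ be the number of examples with label $j$, and put $X_j=n_j-n/c$. Then

$$R(w)-\widehat R_D(w)=\frac{c}{n(c-1)}\sum_jw_jX_j,\qquad\Gamma_D=\frac{c}{2n(c-1)}\sum_j|X_j|.$$

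If $c=2n$, at least $n$ labels are unseen, and each of them has $X_j=-1/2$. Since $\sum_jX_j=0$, we get $\sum_j|X_j|\ge n$. Hence $\Gamma_D>1/2$.

Now let $2\le c\le2n$. The centered binomial variable $X_j$ has variance $s^2=n(c-1)/c^2\ge1/4$, and $\mathbb EX_j^4\le3s^4+s^2\le7s^4$. Hölder's inequality gives $\mathbb E|X_j|\ge s^3/(\mathbb EX_j^4)^{1/2}\ge s/\sqrt7$. Therefore

$$\mathbb E\,\Gamma_D\ge\frac{c}{2\sqrt{7n(c-1)}}\ge\frac16\sqrt{\frac cn}.\qquad∎$$

### C.2. Proof of Proposition 3.3

Let $\mathcal F$ be the Euclidean unit ball of $\mathbb R^c$. By Corollary 3.9, it satisfies $(\star)$ with $B=1$.

Take a maximal subset with pairwise Euclidean distances greater than $1/2$. The balls of radius $1/2$ around its points cover the unit ball, so by volume it has at least $2^c$ points. Assign distinct points $v_S$ of this subset to the sets $S\subset[c]$, and define

$$L(v,y)=\min\Big\{\tfrac12,\ \min_{S\supseteq Y^+}\|v-v_S\|_2\Big\}.$$

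This loss is 1-Lipschitz in $\ell_2$, and $L(v_S,p)=\frac12\mathbf 1[p\notin S]$.

If $S$ is the set of observed labels, then $\widehat R_D(v_S)=0$ and $R(v_S)=\frac12(1-|S|/c)\ge1/4$.

Finally, take a sample with $n$ distinct labels. For each sign vector, let $S$ consist of the labels of the examples with $\sigma_i=-1$. This gives $\hat{\mathfrak R}_D\ge1/4$. ∎
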